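\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\dif{{\mathrm d}}
\def\mE{{\mathbb E}}
\def\mK{{\mathbb K}}
\def\mR{{\mathbb R}}
\def\mX{{\mathbb X}}
\def\mY{{\mathbb Y}}
\def\mZ{{\mathbb Z}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\bP{{\mathbf P}}
\def\supp{\operatorname{supp}}
\def\tr{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{The Stochastic Monge Problem for Rough Gaussian Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal transport with $N\geq2$ marginals on $[0,1]^d$ when the cost is a fixed semiconcave function plus a Gaussian field of regularity index $H$, such as L\'evy's Brownian field. For $H<2$ we prove that almost surely, for all marginals at once, every optimal plan is supported on a set of finite $d$-dimensional upper Minkowski content. For fixed marginals, the first of which is absolutely continuous, the optimal plan is almost surely unique and induced by a map. No twist or nondegeneracy condition is needed. If two marginals are absolutely continuous, the plan is purely unrectifiable. For $H>2$ and any pair of absolutely continuous marginals, with positive probability no optimal plan is induced by a map.
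\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $d\geq1$, $N\geq2$ and $D=Nd$. Put $\mX=[0,1]^d$, $\mY=\mX^{N-1}$ and $\mK=\mX\times\mY$. A point of $\mK$ is written $z=(x_1,\dots,x_N)=(x,y)$, with $x=x_1$. Given $c\in C(\mK)$ and probability measures $\mu_1,\dots,\mu_N$ on $\mX$, the Monge-Kantorovich problem is
\begin{equation}\label{MK}
V(c):=\min_{\pi\in\Pi}\int_\mK c\,\dif\pi,
\end{equation}
where $\Pi$ consists of the probability measures on $\mK$ with marginals $\mu_1,\dots,\mu_N$. Monge's problem asks for a minimizer of the form $(\mathrm{id},T)_\#\mu_1$ with $T=(T_2,\dots,T_N):\mX\to\mY$. We call $\Gamma\subset\mK$ a \emph{splitting set} of $c$ if there are $\phi_i\in C(\mX)$ such that
\begin{equation}\label{split}
\phi_1(x_1)+\dots+\phi_N(x_N)\leq c(z)\ \text{ on }\mK,\quad\text{with equality on }\Gamma.
\end{equation}
By Kantorovich duality, the support of every optimal plan is a splitting set (cf.\ \cite{Ke}, and \cite[Theorem 5.10]{Vi} for $N=2$).

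The general structure theorems for (\ref{MK}) rest on differential conditions on $c$. For $N=2$ and absolutely continuous $\mu_1$, an optimal map exists under the twist condition that $y\mapsto\nabla_xc(x,y)$ be injective (cf.\ \cite{Vi}). If $c\in C^2$ and $\det\nabla^2_{xy}c\neq0$, optimal plans lie on $d$-dimensional Lipschitz manifolds, by McCann, Pass and Warren \cite{MPW}. For $N\geq3$ the corresponding conditions, due to Kim and Pass \cite{KP} and to Pass \cite{Pa1}, are far more restrictive (see the survey \cite{Pa2}). The support can have dimension $(N-1)d$ for a cost as simple as $|x_1+\dots+x_N|^2$ \cite{Pa1}, and optimal maps can fail to exist for the Coulomb cost with smooth marginals \cite{Op}.

In the stochastic Monge-Kantorovich problem of Zhang \cite{Zh}, the cost is a continuous random field $c(\omega,z)$ and the marginals are probability kernels. Zhang constructed measurable optimal plans and proved a duality formula. Measurability for lower semicontinuous costs was obtained in \cite{BM}, and optimal maps for random marginals and a deterministic cost are studied in \cite{Hu}. These works do not describe the optimal plan of a random cost, or say whether it solves Monge's problem. We answer both questions for
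\begin{equation}\label{cost}
c(\omega,z)=c_0(z)+G(\omega,z),
\end{equation}
where $G$ is Gaussian. Let $\|f\|_s^2=\int_{\mR^D}|\hat f(\xi)|^2(1+|\xi|^2)^s\dif\xi$. Fix $H>0$ and put $s=H+D/2$. We use two hypotheses.

\medskip
\noindent{\bf (G)} $G$ is a centered Gaussian field with continuous paths on an open set $U\supset\mK$, and for some $C$,
$$
C^{-1}\|f\|_{-s}^2\leq\mE\Big(\int fG\,\dif z\Big)^2\leq C\|f\|_{-s}^2,\qquad f\in C_c^\infty(U).
$$

\noindent{\bf (C)} $c_0\in C(\mK)$, and there is $A_0$ such that each $z\in\mK$ admits $p\in\mR^D$ with $|p|\leq A_0$ and
$$
c_0(z')\leq c_0(z)+p\cdot(z'-z)+A_0|z'-z|^H,\qquad z'\in\mK.
$$

Hypothesis (G) holds for any positive multiple, however small, of the Mat\'ern field of index $H$. For $H=1/2$ this is the field with covariance $e^{-|z-z'|}$. When $H<2$, hypothesis (C) holds for all $C^2$ costs and is preserved by finite sums and minima. When $H\leq1$ it holds for all $H$-H\"older costs.

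The first theorem bounds the size of the support. Its exceptional event does not depend on the marginals, which may therefore be arbitrary kernels, even ones chosen with knowledge of $G$.

\begin{theorem}\label{T1}
Let $0<H<2$ and assume (G) and (C). There is a random variable $M_*$ with $P(M_*>t)\leq C/t$ such that, almost surely, every splitting set of $c$ meets at most
$$
M_*2^{kd}
$$
of the $2^{kNd}$ dyadic cubes of side $2^{-k}$, for every $k\geq0$. In particular, almost surely, for all marginals and all optimal plans $\pi$,
$$
\cH^d(\supp\pi)\leq CM_*,\qquad\int_\mX\#\{y:(x,y)\in\supp\pi\}\,\dif x\leq M_*.
$$
\end{theorem}

The exponent $d$ is optimal, since $\cH^d(\supp\pi)>0$ whenever one marginal is absolutely continuous. The second theorem solves Monge's problem.

\begin{theorem}\label{T2}
Let $0<H<2$ and assume (G) and (C). Fix marginals $\mu_1,\dots,\mu_N$ with $\mu_1$ absolutely continuous. Almost surely, (\ref{MK}) has exactly one optimal plan $\pi$, and $\pi=(\mathrm{id},T)_\#\mu_1$ for a Borel map $T$. If $\mu_i$ is also absolutely continuous, then $T_i$ is invertible up to null sets.
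\end{theorem}

The third theorem shows that the rectifiability of \cite{MPW} is lost completely, although the dimension is the same.

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T2}, let $\mu_2$ be absolutely continuous too. Almost surely, $T$ is Lipschitz on no set of positive $\mu_1$-measure, and $\pi(f(\mR^d))=0$ for every Lipschitz map $f:\mR^d\to\mR^D$, whereas $0<\cH^d(\supp\pi)<\infty$.
\end{theorem}

The bound $2$ on $H$ cannot be raised. By Theorem \ref{T4}, the conclusion of Theorem \ref{T2} fails for $N=2$, every $H>2$, every $c_0\in C^2$ and every pair of absolutely continuous marginals. We do not settle the case $H=2$. Nor do we know whether the null set in Theorem \ref{T2} can be chosen independently of the marginals.

\begin{remark}\rm
By conditioning, $c_0$ and the marginals in Theorems \ref{T2} and \ref{T3} may be random, provided that they are jointly independent of $G$. For $N=2$ and $\mE\|c_0\|_\infty<\infty$, the stochastic optimal plan of \cite[Theorem 1.1]{Zh} is then almost surely unique and induced by a map $T(\omega,x)$. This map is jointly measurable, being the limit of the conditional means of $y$ over the dyadic cubes containing $x$.

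Conditioning also extends the almost sure assertions of all three theorems to the fractional Brownian field, for which $\mE|G(z)-G(z')|^2=|z-z'|^{2H}$ and $0<H<1$. Indeed, split its spectral density $|\xi|^{-2s}$ into $1\wedge|\xi|^{-2s}$ and a compactly supported remainder. Up to an additive constant, this writes the field as the sum of one satisfying (G) and an independent smooth one.
\end{remark}

\begin{remark}\rm
For absolutely continuous marginals, Theorems \ref{T2} and \ref{T3} also hold for the Coulomb cost $c_0=\sum_{i<j}|x_i-x_j|^{-1}$. We use the truncation argument of \cite{BCD}. The cost $c_0^n=\sum_{i<j}(n\wedge|x_i-x_j|^{-1})$ satisfies (C). Let $\pi$ be optimal for $c_0^n+G$, and choose $\delta$ so that all balls of radius $\delta$ have $\mu_i$-mass below $N^{-3}$. Given $z^1\in\supp\pi$, we can pick successively $z^2,\dots,z^N\in\supp\pi$ so that components of different points are at least $\delta$ apart. Applying (\ref{split}) to the points $(x_1^l,x_2^{l+1},\dots,x_N^{l+N-1})$, with indices modulo $N$, gives $c_0^n(z^1)\leq N^3/\delta+2N\|G\|_\infty$. For large $n$, therefore, $c_0^n=c_0$ on $\supp\pi$. As $c_0^n\leq c_0$, the costs $c_0^n+G$ and $c_0+G$ then have the same optimal plans.
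\end{remark}

The difficulty is that the noise has the same relative strength on all scales. The potentials $\phi_i$ may be as rough as the noise, and the plan chooses which part of the noise it sees. For Theorem \ref{T1} we show that at scale $2^{-k}$ the potentials have only $O(2^{kd})$ degrees of freedom, while each cube met by $\Gamma$ imposes a constraint on $G$. Logarithmic losses are avoided by counting dyadic trees, in the spirit of greedy lattice animals \cite{CGGK}. For Theorems \ref{T2} and \ref{T3} we lower the cost in two tiny wells, in order to force a prescribed local behavior of the plan. This adapts the finite energy method of percolation theory (cf.\ \cite{BK}).

Section 2 collects the Gaussian and convexity estimates, and Section 3 proves the three theorems. Section 4 treats $H>2$.

\section{Preliminaries}

In Sections 2 and 3 we assume (G), (C) and $0<H<2$. Constants $C$ may depend on these data, but never on the level $k$. We write $\eps=2^{-k}$. Let $\cD_k$, $\cD_k^\mX$ and $\cD_k^\mY$ be the partitions of $\mK$, $\mX$ and $\mY$ into dyadic cubes of side $\eps$, and let $\cD_k(\Gamma)$ be the family of cubes of $\cD_k$ that meet $\Gamma$. A cube $B$ has lower corner $z_B$, and $3B$ is the closed concentric cube of three times the side. We identify $P$ with the law of $G$ on $C(\mK)$. For standard facts on Gaussian measures we refer to \cite{Bo}.

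\begin{lemma}\label{CM}
To each $h\in C_c^\infty(\mR^D)$ there corresponds, linearly, a centered Gaussian variable $I(h)$ with $\mE I(h)^2\leq C\|h\|_s^2$, such that for Borel sets $E\subset C(\mK)$,
\begin{equation}\label{shift}
P(E+h)=\int_Ee^{-I(h)-\mE I(h)^2/2}\,\dif P\geq P(E)^2e^{-\mE I(h)^2}.
\end{equation}
Moreover, for $\chi\in C_c^\infty(\mR^D)$ and real numbers $t_B$,
\begin{equation}\label{bump}
\Big\|\sum_{B\in\cD_k}t_B\,\eps^H\chi\Big(\frac{\cdot-z_B}{\eps}\Big)\Big\|_s^2\leq C_\chi\sum_Bt_B^2.
\end{equation}
\end{lemma}

\begin{proof}
By (G), $|\int hf|\leq C\|h\|_s\|\int fG\|_{L^2(P)}$ for $f\in C_c^\infty(U)$. By the Riesz theorem, $h|_\mK$ lies in the Cameron-Martin space of $P$, with norm at most $C\|h\|_s$. The equality in (\ref{shift}) is the Cameron-Martin formula, and the inequality follows from it by Cauchy-Schwarz. Since $2s=2H+D$, we have $\|\eps^Hf(\cdot/\eps)\|_s\leq\|f\|_s\leq\|f\|_{\lceil s\rceil}$. This gives (\ref{bump}), because the supports of the integer translates of $\chi$ have bounded overlap.
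\end{proof}

The next lemma is a Gaussian form of the generic uniqueness results of Ma\~n\'e and Levin (cf.\ \cite[Appendix A]{MR}).

\begin{lemma}\label{uniq}
For fixed marginals there is a Borel set $\Omega_0\subset C(\mK)$ with $P(\Omega_0)=1$ on which $c_0+G$ has a unique optimal plan $\pi=\pi^G$. The map $G\mapsto\pi^G$ is continuous on $\Omega_0$.
\end{lemma}

\begin{proof}
For $h\in C_c^\infty(\mR^D)$, the function $t\mapsto V(c+th)$ is concave, hence differentiable outside a countable set. By Fubini's theorem and (\ref{shift}), it is almost surely differentiable at $0$. In that case $\int h\,\dif\pi$ equals its derivative for every optimal $\pi$. Let $h$ run through a countable set that is dense in $C(\mK)$. Continuity follows from uniqueness and the compactness of $\Pi$.
\end{proof}

Put $\alpha=(H\wedge1)/2$ and $w(t)=t^\alpha+t^2$. Note that $t\leq w(t)$ and $t^H\leq w(t)$.

\begin{definition}\rm
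For $A>0$, the \emph{regular set} $\cR_k^A(c)$ consists of the points $z\in\mK$ that admit a \emph{slope} $p\in\mR^D$ with $|p|\leq A\eps^{H-2}$ and
\begin{equation}\label{reg}
c(z')\leq c(z)+p\cdot(z'-z)+A\eps^Hw(|z'-z|/\eps),\qquad z'\in\mK.
\end{equation}
For an integer $M\geq1$, a family $S\subset\cD_k$ is \emph{$M$-thin} if for each $0\leq l\leq k$ its members have at most $M2^{ld}$ distinct ancestors in $\cD_l$.
\end{definition}

The relation $z\in\cR_k^A(c)$ is closed in $(c,z)$. Subfamilies of thin families are thin. Choosing the ancestors one generation at a time, we see that
\begin{equation}\label{count}
\#\{S\subset\cD_k:S\text{ is $M$-thin}\}\leq2\prod_{l<k}2^{2^DM2^{ld}}\leq\exp(CM2^{kd}).
\end{equation}

\begin{lemma}\label{few}
There is a constant $C_1$ such that, for each $M$, the following holds with probability at least $1-C/M$. For all $k\geq0$, all integers $a\geq N$ and all $M$-thin $S\subset\cD_k$, at most $2^{1-a}M2^{kd}$ cubes of $S$ are not contained in $\cR_k^{C_1a}(c)$.
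\end{lemma}

\begin{proof}
{\bf (Step 1):} Multiply $G$ by a function in $C_c^\infty(U)$ equal to $1$ on $\mK$, and keep the name $G$. The upper bound in (G) now holds for all Schwartz functions $f$. Let $\kappa$ be a smooth even function equal to $1$ on $\{|\xi|\leq1\}$ and to $0$ on $\{|\xi|\geq2\}$. Let $G_{\leq k}$ be obtained from $G$ by the Fourier multiplier $\kappa(\eps\xi)$, with $G_{\leq-1}=0$, and put
$$
G_k=G_{\leq k}-G_{\leq k-1},\qquad G_{>k}=G-G_{\leq k}.
$$
Let $F$ range over the field $\eps^{-H}G_{>k}(\eps\,\cdot)$ and the partial derivatives of order at most two of $\eps^{-H}G_k(\eps\,\cdot)$. Rescaling turns the weight $(1+|\xi|^2)^{-s}$ into $(\eps^2+|\xi|^2)^{-s}$. For $k\geq1$ the rescaled multipliers vanish on $\{|\xi|\leq1/2\}$, and that of $G_k$ always vanishes on $\{|\xi|\geq2\}$. Hence
\begin{equation}\label{Fvar}
\mE\Big(\int fF\Big)^2\leq C\|f\|_{-s}^2
\end{equation}
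uniformly in $k$. With $J=[-1,2]^D$, define
$$
Y_B=\sum_F\|F\|_{C^\alpha(z_B/\eps+J)},\qquad B\in\cD_k.
$$
By (\ref{Fvar}), $\mE F(z)^2\leq C$ and $\mE|F(z)-F(z')|^2\leq C|z-z'|^{3\alpha}$. So $\mE Y_B\leq C$ by Kolmogorov's criterion.

Also by (\ref{Fvar}), every $g$ in the Cameron-Martin unit ball of $F$ has $\|g\|_s\leq C$. Take $\zeta\in C_c^\infty(\mR^D)$ equal to $1$ on $J$. Sobolev's embedding gives
$$
\sum_{n\in\mZ^D}\|g\|^2_{C^\alpha(n+J)}\leq C\sum_{n\in\mZ^D}\|\zeta(\cdot-n)g\|_s^2\leq C\|g\|_s^2.
$$
The last inequality is clear for integer $s$, and follows in general by interpolation. Thus, for $S\subset\cD_k$, the sum $\sum_{B\in S}Y_B$ is a countable supremum of centered jointly Gaussian variables with variances at most $C\#S$. The Borell-Sudakov-Tsirelson inequality yields
\begin{equation}\label{tail}
P(Y_B>t\text{ for all }B\in S)\leq\exp(-t^2\#S/C),\qquad t\geq C.
\end{equation}

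{\bf (Step 2):} We claim that for a large constant $b$, with probability at least $1-C/M$,
\begin{equation}\label{level}
\#\{B\in S:Y_B>bi\}\leq M2^{(l-i)d}
\end{equation}
for all integers $l\geq0$, $i\geq1$ and all $M$-thin $S\subset\cD_l$.

Suppose first that $i\leq l$, and put $n=M2^{(l-i)d}$. By (\ref{count}), there are at most $e^{Cn}$ possibilities for the family of ancestors of $S$ in $\cD_{l-i}$. Each such family has at most $2^{Di}n$ descendants in $\cD_l$, and $n$ of them can be chosen in at most $(e2^{Di})^n$ ways. By (\ref{tail}), the probability that (\ref{level}) fails for this pair $(l,i)$ is at most
$$
e^{Cn}(e2^{Di})^ne^{-b^2i^2n/C}\leq e^{-in}.
$$
These bounds sum to at most $Ce^{-M}$. If $i>l$, Markov's inequality applied to all of $\cD_l$ bounds the failure probability by $M^{-1}2^{(D+d)i}e^{-b^2i^2/C}$. The sum over $0\leq l<i$ is at most $C/M$. This proves the claim.

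{\bf (Step 3):} Assume (\ref{level}), and let $S\subset\cD_k$ be $M$-thin. Write $B_l$ for the ancestor of $B$ in $\cD_l$. Discard each $B\in S$ with $Y_{B_l}>ba(1+k-l)$ for some $l\leq k$. Since $a\geq N$, the number of discarded cubes is at most
$$
\sum_{l\leq k}2^{D(k-l)}M2^{ld-a(1+k-l)d}\leq2^{1-a}M2^{kd}.
$$
For a remaining cube $B$, the condition $H<2$ gives
$$
\Sigma:=\sum_{l\leq k}Y_{B_l}2^{l(2-H)}\leq Ca\eps^{H-2}.
$$
Let $z\in B$ and $p=\sum_{l\leq k}\nabla G_l(z)$, so that $|p|\leq C\Sigma$. For $z'\in\mK$ put $v=z'-z$, and let $m\leq k$ be the largest level with $z'\in3B_m$. Then
\begin{align*}
G(z')-G(z)-p\cdot v={}&\sum_{l\leq m}\big[G_l(z')-G_l(z)-\nabla G_l(z)\cdot v\big]\\
&-\sum_{m<l\leq k}\nabla G_l(z)\cdot v+\big[G_{>m}(z')-G_{>m}(z)\big].
\end{align*}
The first sum is bounded by $C\Sigma|v|^2$ by Taylor's formula. So is the second, because $2^{-l}\leq|v|$ for $m<l\leq k$. The last term is at most $Y_{B_m}2^{-mH}(2^m|v|)^\alpha$. This is at most $4\Sigma|v|^2$ if $m<k$, and at most $ba\eps^H(|v|/\eps)^\alpha$ if $m=k$. Adding the inequality in (C), we obtain $z\in\cR_k^{C_1a}(c)$.
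\end{proof}

Next we replace the potentials by semiconcave envelopes, in the manner of Lasry and Lions \cite{LL}. Put $b_0=2\sqrt d+1$.

\begin{lemma}\label{env}
Given $A>0$ and $0<\eta\leq1$, choose $\lambda\geq A\vee1$ with $Aw(t)\leq\eta+\lambda t^2$ for all $t\geq0$, and put $\Lambda=\lambda\eps^{H-2}$. For each splitting set $\Gamma$ of $c$ there are convex $b_0$-Lipschitz functions $F_i$ on $\mR^d$ such that
$$
\Phi(z):=\Lambda\sum_{i=1}^N\big(|x_i|^2-F_i(x_i)\big)
$$
satisfies $\Phi\geq c$ on $\Gamma$, and such that for each $z\in\cR_k^A(c)$ with slope $p$,
\begin{equation}\label{above}
\Phi(z')\leq c(z)+\eta\eps^H+p\cdot(z'-z)+\Lambda|z'-z|^2,\qquad z'\in\mR^D.
\end{equation}
\end{lemma}

\begin{proof}
With $\phi_i$ as in (\ref{split}), define
$$
F_i(x)=\sup_{|q|\leq b_0}\ \inf_{x'\in\mX}\big\{|x'|^2-\phi_i(x')/\Lambda+q\cdot(x-x')\big\}.
$$
This function is convex and $b_0$-Lipschitz. Taking $x'=x$ shows that $\Phi\geq\sum_i\phi_i$ on $\mK$, and hence $\Phi\geq c$ on $\Gamma$.

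Let $z$ be regular with slope $p$, and put $q=2z-p/\Lambda$. Its $N$ components satisfy $|q_i|\leq b_0$. By (\ref{split}) and (\ref{reg}), for $z'\in\mK$,
$$
\sum_i\big(|x_i'|^2-\phi_i(x_i')/\Lambda\big)\geq|z|^2-\frac{c(z)+\eta\eps^H}{\Lambda}+q\cdot(z'-z).
$$
Using $q_i$ in the definition of $F_i$, we see that $\sum_iF_i(x_i')$ dominates the right side for all $z'\in\mR^D$. This is (\ref{above}).
\end{proof}

We shall use the following entropy bound of Bronshtein \cite{Br}.

\begin{theorem}\label{Bron}
For $0<\tau\leq1$, the set of convex $b_0$-Lipschitz functions on $[0,1]^d$ that vanish at $0$ has a $\tau$-net for the uniform norm with at most $\exp(C\tau^{-d/2})$ elements.
\end{theorem}

The last lemma says that nearby first coordinates can usually be exchanged at little cost.

\begin{lemma}\label{swap}
Given $A,\delta>0$, there is $K$ with the following property. For every $k$ and every splitting set $\Gamma$ of $c$, all but at most $\delta2^{kd}$ cubes $Q\in\cD_k^\mX$ satisfy
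\begin{equation}\label{exch}
c(x',y)+c(x,y')\leq c(x,y)+c(x',y')+K\eps^H
\end{equation}
whenever $(x,y),(x',y')\in\Gamma\cap\cR_k^A(c)$ and $x,x'\in Q$. The constant $K$ does not depend on $c$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{env} with $\eta=1$, and write $F=F_1$. For a cube $Q$ with lower corner $\xi$, put
$$
\Delta_Q=\sum_{j=1}^d\big[F(\xi+2d\eps e_j)+F(\xi-2d\eps e_j)-2F(\xi)\big]\geq0.
$$
Along each lattice line in direction $e_j$, the $j$th terms telescope to at most $C\eps$, since $F$ is Lipschitz. Hence $\sum_Q\Delta_Q\leq C\eps^{2-d}$, and $\Delta_Q\leq C\eps^2/\delta$ for all but $\delta2^{kd}$ cubes.

Fix such a cube, and let $\ell$ be a supporting affine function of $F$ at $\xi$. Then $0\leq F-\ell\leq\Delta_Q$ at the points $\xi\pm2d\eps e_j$. The same holds on their convex hull, which contains $3Q$. Let $(x,y)\in\Gamma\cap\cR_k^A(c)$ have slope $p$, with $x\in Q$, and put $q=2x-p_1/\Lambda$. From (\ref{above}) and $c(x,y)\leq\Phi(x,y)$ we get
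$$
F(x+v)\geq F(x)+q\cdot v-\eps^2,\qquad v\in\mR^d.
$$
Taking $|v|=\eps$ gives $\eps|q-\nabla\ell|\leq\Delta_Q+\eps^2$. So the slopes at two such points satisfy $|p_1-p_1'|\leq C_{A,\delta}\,\eps^{H-1}$. By (\ref{reg}), the exchange increases the cost by at most $(p_1-p_1')\cdot(x'-x)+2Aw(\sqrt d)\eps^H$, which proves (\ref{exch}).
\end{proof}

\section{Proofs of Main Theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix a smooth $\chi$ equal to $1$ on $[0,1]^D$ and supported in $(-\frac12,\frac32)^D$. Put $a=D+2$ and $A=\max(C_1a,\|\nabla\chi\|_\infty)$. Divide $\cD_k$ into $2^D$ classes according to the parities of the coordinates of $z_B/\eps$. The number $\eta\in(0,1)$ will be chosen in Step 3.

{\bf (Step 1):} Fix $\Psi\in C(\mK)$ and a family $S\subset\cD_k$ of $n$ cubes from one class. Let $E(S,\Psi)$ be the Borel set of all $G$ for which $c=c_0+G$ satisfies:
\begin{itemize}
\item[(i)] for each $B\in S$, $c-\Psi\leq\eta\eps^H$ at some point of $\overline B\cap\cR_k^A(c)$;
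\item[(ii)] $c-\Psi\geq-2\eta\eps^H$ on $\cR_k^{2A}(c)$.
\end{itemize}
We claim that, with $C$ independent of $\eta$, $S$ and $\Psi$,
\begin{equation}\label{anti}
P(E(S,\Psi))\leq(C\eta)^{n/2}.
\end{equation}
For $t\in(4\eta\mZ\cap[0,1])^S$, let $h_t=\sum_{B\in S}t_B\eps^H\chi((\cdot-z_B)/\eps)$. The summands have disjoint supports, so $h_t-h_{t'}$ is $A\eps^{H-1}$-Lipschitz. Consequently
$$
\cR_k^A(c)\subset\cR_k^{2A}(c+h_t-h_{t'}).
$$
Suppose that $c$ satisfies (i) and that $t_B<t_B'$ for some $B$. At the point of $\overline B$ given by (i), we have $c+h_t-h_{t'}-\Psi\leq-3\eta\eps^H$. Thus $c+h_t-h_{t'}$ violates (ii).

It follows that the sets $E(S,\Psi)+h_t$ are pairwise disjoint. There are at least $(4\eta)^{-n}$ of them, and by Lemma \ref{CM} each has probability at least $e^{-Cn}P(E(S,\Psi))^2$. This proves (\ref{anti}).

{\bf (Step 2):} Let $M$ be a multiple of $2^{D+1}$, and put $n_k=2^{-D-1}M2^{kd}$. Outside an event of probability $C/M$, we have $\|c\|_\infty\leq M$, and the conclusion of Lemma \ref{few} holds with $2^DM$ in place of $M$. Assume both.

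Suppose that some splitting set has $\#\cD_k(\Gamma)>M2^{kd}$, and take $k$ minimal. Then $\cD_k(\Gamma)$ is $2^DM$-thin. By the choice of $a$, at most $\frac12M2^{kd}$ of its cubes are not contained in $\cR_k^A(c)$. Hence it contains a $2^DM$-thin family $S$ of $n_k$ cubes, all in one class and all contained in $\cR_k^A(c)$.

Let $\Phi$ be given by Lemma \ref{env} with parameters $2A$ and $\eta$. Then $c\leq\Phi$ on $\Gamma$, and $\Phi\leq c+\eta\eps^H$ on $\cR_k^{2A}(c)$. These two sets intersect, so $|\Phi(0)|\leq M+1+C\Lambda$. Round $\Phi(0)$ to the nearest multiple of $\eta\eps^H$, and approximate each $F_i-F_i(0)$ by Theorem \ref{Bron} with $\tau=\eta\eps^2/(2N\lambda)$. We obtain a function $\Psi$ with $\|\Phi-\Psi\|_\infty\leq\eta\eps^H$. It belongs to a deterministic family $\cN_k$ with
$$
\#\cN_k\leq M\exp(C_\eta2^{kd}),
$$
where $C_\eta$ does not depend on $M$. By construction, $G\in E(S,\Psi)$.

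{\bf (Step 3):} By (\ref{count}) and (\ref{anti}), the union of the events $E(S,\Psi)$ over all such $S$ and all $\Psi\in\cN_k$ has probability at most
$$
M\exp(C_\eta2^{kd})\,e^{Cn_k}(C\eta)^{n_k/2},
$$
with $C$ independent of $\eta$ and $M$. Choose $\eta$ so that $e^C(C\eta)^{1/2}\leq e^{-2}$. For all large $M$ we have $M\exp(C_\eta2^{kd})\leq e^{n_k}$ for every $k$. The probability is then at most $e^{-n_k}$, and $\sum_ke^{-n_k}\leq C/M$.

Thus, on an event of probability at least $1-C/M$, all splitting sets satisfy $\#\cD_k(\Gamma)\leq M2^{kd}$ for all $k$. Let $M_*$ be the least $M$ for which this event occurs. The bound on $\cH^d$ is immediate. The bound on the fibers follows from Fatou's lemma, because the number of cubes of $\cD_k(\Gamma)$ lying over $x$ has integral at most $M_*$.
\end{proof}

From now on the marginals are fixed, $\mu_1$ is absolutely continuous, and $\pi=\pi^G$ is the plan of Lemma \ref{uniq}. Put $\bP=P\otimes\mu_1$, and let $Q_n(x)$ be the cube of $\cD_n^\mX$ containing $x$. For $Q\in\cD_n^\mX$ with $\mu_1(Q)>0$, define
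$$
\pi_Q=\pi(Q\times\cdot\,)/\mu_1(Q).
$$
Let $0<\gamma\leq1/3$, and let $W,W_1,W_2$ range over closed cubes with rational vertices. We call $Q$ \emph{$\gamma$-concentrated} if $\pi_Q(W)\geq1-\gamma$ for some $W$ of diameter at most $\gamma$. We call it \emph{$\gamma$-torn} if $\pi_Q(W_1)\geq1/3$ and $\pi_Q(W_2)\geq1/3$ for some $W_1,W_2$ at distance at least $2^{-n}/\gamma$. Theorems \ref{T2} and \ref{T3} both follow from the next result.

\begin{proposition}\label{ubiq}
The following hold for $\bP$-almost every $(G,x)$.

{\rm (I)} $Q_n(x)$ is $\gamma$-concentrated for infinitely many $n$.

{\rm (II)} If $\mu_2$ is absolutely continuous, $Q_n(x)$ is $\gamma$-torn for infinitely many $n$.
\end{proposition}

\begin{proof}
We treat the two cases together. Suppose that the assertion fails. By inner regularity, there are $n_0$ and a compact set $\cE\subset\Omega_0\times\mX$, with $\bP(\cE)=2\beta>0$, on which no $Q_n(x)$ with $n\geq n_0$ has the property in question.

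Choose $\chi_1,\chi_2\in C_c^\infty((0,1)^d)$ with disjoint supports, values in $[0,1]$, and integrals greater than $1/2-\gamma/4$. Let $\chi_r^Q$ be $\chi_r$ rescaled to the cube $Q$. For a dyadic cube $R\subset\mY$, let $\chi^R$ be the rescaling of a fixed smooth function such that $1_R\leq\chi^R\leq1_{3R}$. Given integers $j\geq m\geq0$, define the \emph{wells} of level $k$ by
$$
g_{Q,r,R}(x,y)=\eps^H\chi_r^Q(x)\chi^R(y),\qquad Q\in\cD_{k+j}^\mX,\quad R\in\cD_{k+m}^\mY,\quad r=1,2.
$$
A pair $R_1,R_2\in\cD_{k+m}^\mY$ is called \emph{admissible} if $R_1=R_2$ in case (I), and if $\mathrm{dist}(3R_1,3R_2)\geq2^{-k-m}$ in case (II).

{\bf (Step 1):} We claim that there are $K,m,j,t$, with $2^{j-m}\geq1/\gamma$, such that the following holds for all large $k$. Outside a set of $\bP$-measure at most $\beta$, the cubes $Q'=Q_k(x)$ and $Q=Q_{k+j}(x)$ satisfy:
\begin{itemize}
\item[(a)] (\ref{exch}) holds for $\pi\otimes\pi$-almost all pairs of points of $Q'\times\mY$;
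\item[(b)] $\pi(Q'\times R_r)\geq3\mu_1(Q)>0$ for $r=1,2$ and some admissible pair $R_1,R_2$;
\item[(c)] $\int\chi_r^Q\,\dif\mu_1\geq(1/2-\gamma/4)\mu_1(Q)$ for $r=1,2$;
\item[(d)] $|I(g_{Q,r,R})|\leq t$ for $r=1,2$ and all $R$ with $\pi(Q'\times R)>0$.
\end{itemize}
We choose the parameters in turn, each time making the new exceptional set as small as we please, uniformly for large $k$. Recall that sets of small Lebesgue measure have uniformly small $\mu_1$-measure.

First choose $M$ so that, with probability close to one, $M_*\leq M$ and the conclusion of Lemma \ref{few} holds. We work on this event, and put $\Gamma=\supp\pi$. Then every $\cD_k(\Gamma)$ is $M$-thin.

The cubes $Q'$ over which $\Gamma$ leaves $\cR_k^{C_1a}(c)$ have total volume at most $2^{1-a}M$. Choose $a$ large, and apply Lemma \ref{swap} with $A=C_1a$ and $\delta$ small. This gives $K$ and (a).

Call a box $Q'\times R$, with $R\in\cD_{k+m}^\mY$, heavy if its mass is at least $\theta2^{-kd}$. The other boxes carry total mass at most $\theta M2^{Dm}$. Let $Z$ be the union of the cubes $Q'$ over which there is no admissible pair of heavy boxes. In case (I) take $m=0$; then $\mu_1(Z)\leq\theta M$. In case (II), the cubes $R$ of the heavy boxes over each $Q'\subset Z$ lie in a single cube of side $C2^{-k-m}$. The $x_2$-projections of all heavy boxes over $Z$ therefore cover a volume at most $C2^{-md}$, and
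$$
\mu_1(Z)\leq\theta M2^{Dm}+\sup\{\mu_2(Z'):|Z'|\leq C2^{-md}\}.
$$
This is small if we take $m$ large and then $\theta$ small.

By Lebesgue's differentiation theorem, $2^{nd}\mu_1(Q_n(x))$ has a finite positive limit $\mu_1$-almost everywhere. So for large $j$ we have $0<3\mu_1(Q)\leq\theta2^{-kd}$ outside a small set, which gives (b). The same theorem gives (c) for large $k$.

Finally, attach each well to the cube $B\in\cD_k$ that contains $Q\times R$. It has the form $\eps^H\tilde\chi((\cdot-z_B)/\eps)$, where $\tilde\chi$ belongs to a finite set independent of $k$. Call $B$ bad if one of its wells $g$ has $|I(g)|>t$. Let $n=\lceil\delta2^{kd}\rceil$. By Lemma \ref{CM}, a sum $\sum\pm I(g)$ over wells attached to $n$ distinct cubes is Gaussian with variance at most $C'n$, where $C'$ depends on the finite set of shapes. By (\ref{count}), the probability that some $M$-thin family consists of $n$ bad cubes is at most
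$$
\exp(CM2^{kd})\,(C')^n\exp\big(-t^2n/(2C')\big).
$$
For large $t$ this tends to zero as $k\to\infty$. Off this event, the bad cubes of $\cD_k(\Gamma)$ project onto a subset of $\mX$ of volume at most $\delta$. This gives (d) and proves the claim.

{\bf (Step 2):} Suppose that (a)--(c) hold with the pair $R_1,R_2$. Put
$$
g_r=g_{Q,r,R_r},\qquad L=4K/\gamma,\qquad h=-L(g_1+g_2).
$$
We show that every optimal plan $\pi'$ for $c+h$ satisfies
\begin{equation}\label{forced}
\pi'\big(\{\chi_r^Q>0\}\times3R_r\big)\geq\tfrac{1-\gamma}{2}\,\mu_1(Q),\qquad r=1,2.
\end{equation}
Let $\sigma_r$ be the restriction of $\pi$ to $\{\chi_r^Q>0\}\times\mY$. Let $\sigma_r'$ be the multiple of $\pi|_{(Q'\setminus Q)\times R_r}$ that has the same mass as $\sigma_r$. By (b) the factor is at most $1/2$, so $\sum_r(\sigma_r+\sigma_r')\leq\pi$.

Couple $\sigma_r$ with $\sigma_r'$ in any way, exchange the first coordinates of the coupled points, and leave the rest of $\pi$ unchanged. The result is a plan $\tilde\pi\in\Pi$ that sends all mass of $\{\chi_r^Q>0\}$ into $R_r$. With $m_r=\int\chi_r^Q\dif\mu_1$, we get from (a)
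$$
\int c\,\dif\tilde\pi\leq V(c)+K\eps^H\mu_1(Q),\qquad\int g_r\,\dif\tilde\pi=\eps^Hm_r.
$$
Since $\int(c+h)\dif\pi'\leq\int(c+h)\dif\tilde\pi$ and $\int c\,\dif\pi'\geq V(c)$, it follows that
$$
\sum_{r=1}^2\Big(m_r-\eps^{-H}\int g_r\,\dif\pi'\Big)\leq\frac KL\mu_1(Q)=\frac\gamma4\mu_1(Q).
$$
Both summands are nonnegative, so (c) gives (\ref{forced}).

For large $k$, (\ref{forced}) says that $Q$ is $\gamma$-concentrated for $\pi'$ in case (I), and $\gamma$-torn in case (II). It also almost determines $R_1$ and $R_2$. Indeed, each point lies in at most $4^D$ of the cubes $3R$, so at most $3\cdot4^D$ of them have $\pi'_Q$-mass at least $1/3$. For given $\pi'$ and $Q$, therefore, at most $C_2=9\cdot16^D$ pairs satisfy (\ref{forced}).

{\bf (Step 3):} Let $k\geq n_0$ be large, and define the closed set
$$
\cE_k=\{(G+g,x):(G,x)\in\cE,\ g\in C(\mK),\ \|g\|_\infty\leq L2^{-kH}\}.
$$
Fix $x$. For an admissible pair, let $E_x(R_1,R_2)$ be the set of $G$ such that $(G,x)\in\cE$ and (a)--(d) hold with this pair. The function $h$ is determined by $x,R_1,R_2$. By (d), (\ref{bump}) and the equality in (\ref{shift}),
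$$
P\big(E_x(R_1,R_2)+h\big)\geq\varrho\,P\big(E_x(R_1,R_2)\big),
$$
where $\varrho>0$ does not depend on $k$, $x$ or the pair.

Let $G'\in\Omega_0$ lie in one of these shifted sets. Then $(G',x)\in\cE_k$. By Step 2, the cube $Q_{k+j}(x)$ has the property in question for $\pi^{G'}$, so $(G',x)\notin\cE$. Also by Step 2, $G'$ lies in at most $C_2$ of the shifted sets. Summing over the pairs, integrating in $x$ and using Step 1, we obtain
$$
C_2\,\bP(\cE_k\setminus\cE)\geq\varrho\,(\bP(\cE)-\beta)=\varrho\beta
$$
for all large $k$. But $\cE_k\downarrow\cE$, because $\cE$ is compact. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Uniqueness is Lemma \ref{uniq}. By Fubini's theorem, for almost every $G$ the conclusions of Proposition \ref{ubiq} hold for $\mu_1$-almost every $x$ and all rational $\gamma$. Fix such a $G$, and write $\pi(\dif x,\dif y)=\mu_1(\dif x)\pi_x(\dif y)$. By martingale convergence, $\pi_{Q_n(x)}\to\pi_x$ weakly for $\mu_1$-almost every $x$. A $\gamma$-concentrated cube satisfies
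$$
\iint|y-y'|\,\pi_Q(\dif y)\pi_Q(\dif y')\leq(1+2\sqrt D)\gamma.
$$
So $\pi_x$ satisfies the same bound for all rational $\gamma$, and it is a Dirac mass $\delta_{T(x)}$.

The hypotheses are invariant under permutations of $x_1,\dots,x_N$. If $\mu_i$ is absolutely continuous, $\pi$ is therefore also concentrated on a graph over $x_i$, which provides the inverse of $T_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $G$ as in the preceding proof. Suppose that $T$ is $L$-Lipschitz on a set $Z$ with $\mu_1(Z)>0$. For $\mu_1$-almost every $x\in Z$ and all large $n$, the set $Z$ carries more than two thirds of the mass of $Q_n(x)$. If this cube is $\gamma$-torn, then $T(Z\cap Q_n(x))$ meets both $W_1$ and $W_2$, and so $1/\gamma\leq L\sqrt d$. For small $\gamma$ this contradicts Proposition \ref{ubiq}(II). In particular, $\pi$ vanishes on every Lipschitz graph over $x$.

A Lipschitz image of $\mR^d$ is covered by an $\cH^d$-null set and countably many $C^1$ manifolds of dimension $d$. The null set projects onto a Lebesgue null set of values of $x$. By Sard's theorem, so do the critical points of this projection on each manifold. What remains is a countable union of Lipschitz graphs over $x$. Hence the image is $\pi$-null. Finally, $\cH^d(\supp\pi)$ is finite by Theorem \ref{T1}, and positive because $\supp\pi$ projects onto a set of positive volume.
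\end{proof}

\section{Nonexistence of Optimal Maps for Smoother Noise}

When the noise is twice differentiable, it can no longer prevent the splitting of mass. The proof below uses the upper semicontinuity of $\int(\det\nabla^2u)^{1/d}$ on convex functions, an idea familiar from the theory of affine surface area.

\begin{theorem}\label{T4}
Let $N=2$, $H>2$ and $c_0\in C^2(\mK)$, and assume (G). If $\mu_1$ and $\mu_2$ are absolutely continuous, then with positive probability no optimal plan is induced by a map.
\end{theorem}

\begin{proof}
By (G) and Kolmogorov's criterion, $G$ is a centered Gaussian element of $C^2(\mK)$. The proof of Lemma \ref{CM} applies to every $H$, so the Cameron-Martin space contains all smooth functions. Thus the law of $c_0+G$ charges every nonempty open subset of $C^2(\mK)$. It suffices to find a cost $c_*$ with a $C^2$-neighborhood in which no cost has an optimal map.

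Let $\rho$ and $g$ be the densities of $\mu_1$ and $\mu_2$. Write $y=(y^1,\dots,y^d)$, and let $\bar y$ be the reflection of $y$ in the hyperplane $\{y^1=a\}$. By Fubini's theorem we can choose $a$ so that
\begin{equation}\label{overlap}
\mu_2\{y:g(\bar y)>0\}>0.
\end{equation}
Put
$$
\vartheta(y)=((y^1-a)^2,y^2,\dots,y^d),\qquad J=|\det\nabla\vartheta|,\qquad c_*(x,y)=-x\cdot\vartheta(y).
$$
The density of $\vartheta_\#\mu_2$ at $\vartheta(y)$ is $(g(y)+g(\bar y))/J(y)$.

Suppose that $c_n\to c_*$ in $C^2$, and that $\pi_n=(\mathrm{id},T_n)_\#\mu_1$ is optimal for $c_n$. Take conjugate optimal potentials $(-u_n,\psi_n)$, so that $u_n(x)=\max_y[\psi_n(y)-c_n(x,y)]$, and normalize them by $u_n(0)=0$. They are uniformly Lipschitz, and $u_n+\delta_n|x|^2/2$ is convex, where $\delta_n=\|\nabla_{xx}^2c_n\|_\infty\to0$. Along a subsequence, the potentials converge uniformly and $\pi_n$ converges weakly to some $\pi$. The limit $u$ of $u_n$ is convex, and $\vartheta(y)=\nabla u(x)$ for $\pi$-almost all $(x,y)$.

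If the gradient of a convex function $u$ pushes a density $\rho$ to a density $\tilde g$, then its Alexandrov Hessian satisfies $\tilde g(\nabla u)\det\nabla^2u=\rho$ almost everywhere on $\{\rho>0\}$ \cite[Theorem 4.4]{Mc}. Hence, for $\mu_1$-almost every $x$,
\begin{equation}\label{MA}
(\det\nabla^2u(x))^{1/d}=\rho(x)^{1/d}\int\Big(\frac{J(y)}{g(y)+g(\bar y)}\Big)^{1/d}\pi_x(\dif y)<\infty.
\end{equation}

We now bound the left side from below. For $\mu_1$-almost every $x$, the function $u_n+c_n(\cdot,T_n(x))$ has an interior minimum at $x$. Thus
$$
\nabla u_n+\nabla_xc_n(x,T_n)=0,\qquad A_n:=\nabla^2u_n+\nabla^2_{xx}c_n(x,T_n)\geq0.
$$
Let $J_n=|\det\nabla^2_{xy}c_n|$. Where $J_n(x,T_n)\neq0$, the implicit function theorem expresses $T_n(x)$ as one of countably many $C^1$ functions of $(x,\nabla u_n(x))$. By Alexandrov's theorem, this set is, up to a null set, a countable union of Borel pieces on which $T_n$ is Lipschitz and $\nabla^2_{xy}c_n\nabla T_n=-A_n$. For each Borel subset $Z$ of a piece, the area formula gives
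$$
\mu_1(Z)\leq\mu_2(T_n(Z))\leq\int_Zg(T_n)|\det\nabla T_n|\,\dif x.
$$
It follows that $\det A_n\geq\rho J_n(x,T_n)/g(T_n)$ holds $\mu_1$-almost everywhere, the inequality being trivial where $J_n=0$.

Let $S$ be a positive definite matrix with $\det S=1$, and let $0\leq\zeta\in C_c^\infty((0,1)^d)$. The distributional Hessian of a convex function dominates its Alexandrov Hessian. Also, $\nabla^2u_n+\delta_n\mathrm{Id}\geq A_n$ and $\tr(SA_n)\geq d(\det A_n)^{1/d}$. Therefore
$$
\int\Big(u_n+\frac{\delta_n}2|x|^2\Big)\tr(S\nabla^2\zeta)\,\dif x\geq d\int\zeta(x)\rho(x)^{1/d-1}\Big(\frac{J_n(x,y)}{g(y)}\Big)^{1/d}\dif\pi_n.
$$
Since the marginals are fixed, $\int f_1(x)f_2(y)\,\dif\pi_n\to\int f_1(x)f_2(y)\,\dif\pi$ for all bounded Borel $f_1,f_2$. Moreover $J_n\to J$ uniformly. After truncating the powers of $\rho$ and $g$, we may thus pass to the limit, and then remove the truncation by monotone convergence. Taking absolutely continuous parts, and then the infimum over a countable dense set of matrices $S$, we find that for $\mu_1$-almost every $x$,
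$$
(\det\nabla^2u(x))^{1/d}\geq\rho(x)^{1/d}\int\Big(\frac{J(y)}{g(y)}\Big)^{1/d}\pi_x(\dif y).
$$
Together with (\ref{MA}), this forces $g(\bar y)=0$ for $\mu_2$-almost every $y$, which contradicts (\ref{overlap}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bo} V. I. Bogachev: Gaussian Measures. Amer. Math. Soc., Providence, 1998.

\bibitem{BM} V. I. Bogachev and I. I. Malofeev: Kantorovich problems and conditional measures depending on a parameter. J. Math. Anal. Appl. 486 (2020), 123883.

\bibitem{Br} E. M. Bronshtein: $\eps$-entropy of convex sets and functions. Siberian Math. J. 17 (1976), 393--398.

\bibitem{BK} R. M. Burton and M. Keane: Density and uniqueness in percolation. Comm. Math. Phys. 121 (1989), 501--505.

\bibitem{BCD} G. Buttazzo, T. Champion and L. De Pascale: Continuity and estimates for multimarginal optimal transportation problems with singular costs. Appl. Math. Optim. 78 (2018), 185--200.

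\bibitem{CGGK} J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten: Greedy lattice animals I: upper bounds. Ann. Appl. Probab. 3 (1993), 1151--1169.

\bibitem{Hu} M. Huesmann: Optimal transport between random measures. arXiv:1206.3672.

\bibitem{Ke} H. G. Kellerer: Duality theorems for marginal problems. Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.

\bibitem{KP} Y.-H. Kim and B. Pass: A general condition for Monge solutions in the multi-marginal optimal transport problem. SIAM J. Math. Anal. 46 (2014), 1538--1550.

\bibitem{LL} J.-M. Lasry and P.-L. Lions: A remark on regularization in Hilbert spaces. Israel J. Math. 55 (1986), 257--266.

\bibitem{Mc} R. J. McCann: A convexity principle for interacting gases. Adv. Math. 128 (1997), 153--179.

\bibitem{MPW} R. J. McCann, B. Pass and M. Warren: Rectifiability of optimal transportation plans. arXiv:1003.4556.

\bibitem{MR} R. J. McCann and L. Rifford: The intrinsic dynamics of optimal transport. J. \'Ec. polytech. Math. 3 (2016), 67--98.

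\bibitem{Op} OpenAI: A counterexample to the Monge ansatz for the three-marginal Coulomb cost. Preprint, 2026, github.com/openai/math.

\bibitem{Pa1} B. Pass: On the local structure of optimal measures in the multi-marginal optimal transportation problem. arXiv:1005.2162.

\bibitem{Pa2} B. Pass: Multi-marginal optimal transport: theory and applications. arXiv:1406.0026.

\bibitem{Vi} C. Villani: Optimal Transport, Old and New. Springer, Berlin, 2009.

\bibitem{Zh} X. Zhang: Stochastic Monge-Kantorovich problem and its duality. arXiv preprint, January 2010.

\end{thebibliography}

\end{document}
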